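# RANDOM TRIANGLES, SPHERICAL HARMONICS, AND A PALEY–WIENER THEOREM FOR SHAPE

Claude

*Autonomous unpublished manuscript*

1. Introduction
2. Shape-measures in the logarithmic chart
3. An uncertainty principle for collinear triads
4. From lines to the whole space
5. The harmonic expansion of a shape-measure on the sphere
6. Rotations of the shape-space, and mixtures of generators
7. Applications

ABSTRACT

Three independent points with a common atomless law μ in the plane form a triangle whose shape is a random point of Kendall's sphere. We prove that, for $0<\beta<\infty$, the $\ell$-th spherical harmonic of this shape-measure is bounded by $\ell^{-(\beta-o(1))\ell}$ if and only if μ is an isotropic gaussian law multiplied by an entire function of order at most $2/(1+\beta)$. The expansion terminates exactly when that function is a polynomial. In every dimension we also find all the atomless generators, and all mixtures of them, whose triangle shape-measure has finitely many harmonics in longitude. These results settle Kendall's question of which measures on the sphere are shape-measures, within the zonal and the polynomial classes. Finally we answer negatively, for every $m\ge2$, his question whether the shape of a random simplex determines a convex polytope in $\mathbb R^m$ up to proper similarity.

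## 1. Introduction

A law μ on $\mathbb R^m$, called the generator, induces a law $\mu_*^k$ for the shape of $k$ independent points. Kendall [9, §4] asked whether $\mu_*^k$ determines μ up to similarity, whether it does so for uniform laws on convex sets or polytopes, and which measures on the shape-space arise at all. He singled out the case $k=m+1$. Small [15], in work summarised in [9], showed that in the plane no fixed $k$ determines every generator, and that nine points determine the isotropic gaussian one. On the line Zinger [17] had characterised the gaussian law by samples of six or more; see also [8]. The shape-densities of convex polygons were studied by Kendall & Le [10].

Our main result, Theorem 2, is an exact correspondence between the factorial decay of the spherical harmonics of a planar triangle shape-measure and the growth of its generator as an entire function. Nothing is assumed about the generator except that it has no atoms. Theorems 3 and 4 treat the terminating and the invariant cases, for rotations in longitude, in all dimensions and for mixtures. These theorems do not come from a general uniqueness property, for Section 7 exhibits large families of generators, and pairs of convex polytopes, with identical shape-measures. We do not describe the set of *all* shape-measures.

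The method belongs to the circle of ideas around the uncertainty principles of Hardy and Beurling [6, 2], whose extremals are also gaussians times polynomials. The continuation of a dilatation-correlation by the Mellin transform occurs in Hedenmalm's treatment [5] of Beurling's theorem. Theorem 4 may be compared with the results of Smith [16] and Dawid [4], who assume rotational invariance of samples of every size, and not merely of one shape.

## 2. Shape-measures in the logarithmic chart

A *generator* is a probability law μ on $\mathbb R^m$ without atoms. Where we say so, μ may be random; the points $P_1,\dots,P_k$ are then IID given μ, and the shape-measure is the corresponding mixture. As in [9] we put
$$z_j=\{jP_{j+1}-(P_1+\dots+P_j)\}/\sqrt{j^2+j}\qquad(1\le j<k).$$
The shape, a point of $\Sigma_m^k$, is the matrix $(z_1,\dots,z_{k-1})$ modulo dilatations and the left action of $SO(m)$. The group $O(k-1)$ acts on $\Sigma_m^k$ from the right, and contains the relabellings.

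The space $\Sigma_2^3$ is the sphere $X^2+Y^2+Z^2=1$, with the collinear shapes on the equator $Z=0$. We use the chart
$$\zeta=(P_1-P_3)/(P_2-P_3)=e^{s+i\phi}.$$
Each of $X,Y,Z$ is a hermitian form in $(z_1,z_2)$ divided by $|z_1|^2+|z_2|^2$. For the triangle $(\zeta,1,0)$ this denominator is $\frac23(1+|\zeta|^2-\operatorname{Re}\zeta)$, so each coordinate has the form
$$\frac{\text{a linear combination of } e^s,\ e^{-s},\ \cos\phi,\ \sin\phi}{2\cosh s-\cos\phi}.\tag{1}$$
If the shape-measure has density $h$ relative to the uniform law, then $(s,\phi)$ has density
$$p(s,\phi)=\frac3{4\pi}\,\frac{h(X,Y,Z)}{(2\cosh s-\cos\phi)^2}.\tag{2}$$

When $m=1$ the shape is the polar angle θ of $(z_1,z_2)$. If θ has density $h$, then on the event $\zeta>0$ the variable $s$ has density
$$p(s)=\frac{\sqrt3}2\,\frac{h(\theta)+h(\theta+\pi)}{2\cosh s-1}.\tag{3}$$
Here $\cos2\theta$ and $\sin2\theta$ have the form (1) with $\phi=0$.

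Given μ and $P_3=y$, the variable $\log\zeta$ is a difference of two independent copies of $\log(P_1-y)$, whose law we call $\lambda_y$. The Fourier transform of $p$ is therefore the mean of $|\hat\lambda_y|^2$. (When $m=1$ there is one such term for each side of $y$.)

Suppose that $h$ is continuous. A bounded density with a non-negative transform has an integrable transform. Hence almost every $\lambda_y$ has a square-integrable density $g_y$, the generator has a density $f$, and $p$ is everywhere the mean of the autocorrelations of the $g_y$. In the plane this reads
$$p(s,\phi)=\int f(y)\iint g_y(s'+s,\phi'+\phi)\,g_y(s',\phi')\,ds'\,d\phi'\,dy,\qquad g_y(s,\phi)=e^{2s}f(y+e^{s+i\phi}).\tag{4}$$
Both (3) and the restriction of (4) to $\phi=0$ are thus of the form
$$p(s)=\mathbf E\iint_{\mathbb R^2} f(y)\,f(y+e^{s/2}r)\,f(y+e^{-s/2}r)\,|r|^{2a-1}\,dr\,dy.\tag{5}$$
For (3) we have $a=1$, and $\mathbf E$ averages over the random generator. For (4) we have $a=2$, the function $f$ in (5) is the restriction of the planar density to a line, and $\mathbf E$ integrates over all lines.

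## 3. An uncertainty principle for collinear triads

Let $a$ be a positive integer. Consider a measurable family of non-negative integrable functions $f$ on $\mathbb R$, indexed by a σ-finite measure space, and let $\mathbf E$ denote integration over the index. Define $p$ by (5). We assume that $p(0)<\infty$, and that $p$ agrees near $0$ with a function holomorphic in $|s|<\pi/3$, again called $p$. We also assume that, as $\delta\downarrow0$, either

(i) $p(i\pi/3-i\delta)=O(\exp\delta^{-\sigma})$ for some $\sigma>0$, or

(ii) $p(i\pi/3-i\delta)=O(\delta^{-n-a})$ for some integer $n\ge0$.

We shall determine the form of the individual functions $f$. Put $\Lambda(\delta)=\delta^{-\sigma}$ in case (i) and $\Lambda(\delta)=\log(2/\delta)$ in case (ii), and let $\omega=e^{2\pi i/3}$. The letter $C$ denotes constants which may change from line to line.

Besides standard facts about entire functions [12], we use the following.

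(A) If the Fourier transform of a finite positive measure on $\mathbb R$ agrees near $0$ with a function holomorphic in $|s|<R$, then the measure has exponential moments of all orders less than $R$, and the agreement holds throughout the disc [13, Ch. 7].

(B) If $v\not\equiv-\infty$ is subharmonic and bounded above in $|\arg z|<\pi/(2\kappa)$, there is a finite $c\ge0$ such that $v(x)\le C-cx^\kappa$ for $x>0$, and $v(x)/x^\kappa\to-c$ as $x\to\infty$ outside a set of finite logarithmic measure [1].

(C) Suppose that subharmonic functions $u_j$ on $\mathbb C$ are locally uniformly bounded above, and do not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Along it, $\limsup\max_Ku_j\le\max_Ku$ for compact $K$, and $\int_Iu_j\to\int_Iu$ for segments $I$ [7, §3.2].

(D) If $V$ is subharmonic on $\mathbb C$ and $V(w)\le o(|w|)$, then in the upper and lower half-planes $V$ is majorised by the Poisson integral of $V^+|_{\mathbb R}$.

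(E) A non-zero entire function ψ of order less than 2 satisfies $\log|\psi(x)|\ge-o(x^2)$ for $x>0$ outside a set of finite measure.

*The continuation of $f$.* For $\varepsilon=\pm1$ put $g_{y,\varepsilon}(s)=e^{as}f(y+\varepsilon e^s)$, and let
$$N_\tau(y)=\frac1{2\pi}\sum_\varepsilon\int|\hat g_{y,\varepsilon}(t)|^2\cosh\tau t\,dt .$$
Formula (5) exhibits $p$ as an integral of autocorrelations of the $g_{y,\varepsilon}$. Plancherel's theorem and (A) give
$$\mathbf E\int f(y)N_\tau(y)\,dy=p(i\tau)\qquad(0\le\tau<\pi/3).\tag{6}$$
For $C$ large enough, the function
$$W=\sum_{j\ge0}2^{-j}e^{-C\Lambda(2^{-j})}N_{\pi/3-2^{-j}}$$
therefore satisfies $\int fW<\infty$ for almost every $f$. Fix such an $f$, not equal to zero.

Let $W(y)<\infty$. By Fourier inversion and the Cauchy–Schwarz inequality, $g_{y,\varepsilon}$ continues to the strip $|\operatorname{Im}s|<\pi/6$, and $|g_{y,\varepsilon}|^2\le C\delta^{-1}N_{\pi/3-\delta}(y)$ when $|\operatorname{Im}s|\le\pi/6-\delta$. So $f$ continues to the double sector
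$$S_y=\{y\pm re^{i\alpha}:r>0,\ |\alpha|<\pi/6\},$$
and there
$$|f(y\pm re^{i\alpha})|^2\le W(y)\,r^{-2a}e^{C\Lambda(\delta)}\qquad(|\alpha|\le\pi/6-\delta).\tag{7}$$
Two different choices of $y$ show that $f$ has a real-analytic version on $\mathbb R$. Hence $f>0$ and $W<\infty$ almost everywhere. Letting $y\to-\infty$, we see that *$f$ is entire*. We choose the origin so that $f(0)>0$ and $W(0)<\infty$.

*The order of $f$.* Let $M(r)=\max_{|z|=r}|f(z)|$. By (7), $f$ is bounded in $|\arg z|<\pi/12$. By (B), $\log f\ge-Cr^6$ on at least half of $[3r,4r]$ when $r$ is large. Since $\int fW<\infty$, some $y$ in this interval has $\log W(y)\le Cr^6$, and (7) gives $\log M(r)\le Cr^6$. Thus $f$ has a finite order λ.

By the existence of proximate orders there are $r_j\to\infty$ such that
$$\limsup_j\ \log M(tr_j)/\log M(r_j)\le t^\lambda\qquad(t>0).$$
Apply (C) to $u_j(z)=\log|f(r_jz)|/\log M(r_j)$. The limit $u$ satisfies
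$$u(\bar z)=u(z),\qquad u(z)\le|z|^\lambda,\qquad u(0)\ge0,\qquad \max_{|z|=1}u=1,\qquad u\le0\ \text{on } S_0 .$$

Let $I$ be a compact interval, and let $z$ range over a closed disc contained in $S_y$ for every $y\in I$. By (7), for large $j$,
$$|f(r_jz)|^2f(y)\le Cf(y)W(y)\qquad(y\in r_jI).$$
Averaging over $r_jI$ and using Jensen's inequality, we get $2u_j(z)+|I|^{-1}\int_Iu_j\le o(1)$. We let $j\to\infty$ and then shrink $I$ to a Lebesgue point. Thus, for almost every real $y$,
$$2u(z)+u(y)\le0\qquad(z\in\overline{S_y}).\tag{8}$$
The boundary may be included because the value of a subharmonic function at the end of a segment is its upper limit along the segment.

Now apply (B), with $\kappa=3$, to $u$ in the right and left halves of $S_0$, obtaining constants $c_+,c_-\ge0$. Taking $y\in[3|z|,4|z|]$ in (8), we find
$$u(z)\le(32c_++o(1))|z|^3.\tag{9}$$
The point $re^{i\pi/3}$ lies in $\overline{S_y}$ for all $y\le-r$. Taking $y=-(1+o(1))r$, we find
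$$2u(re^{i\pi/3})\le(c_-+o(1))r^3 .$$
For a subharmonic function of finite type with respect to order 3, the values of the indicator on two rays at angle $\pi/3$ have a non-negative sum. Hence $\frac12c_--c_+\ge0$. By symmetry $\frac12c_+-c_-\ge0$. So $c_+=c_-=0$, and (9) gives $u(z)\le o(|z|^3)$.

Define a subharmonic function $V$ by
$$V(z^3)=u(z)+u(\omega z)+u(\omega^2z).$$
For real $y$ the point $\omega y$ lies on the boundary of $S_y$, so (8) says that $V\le0$ almost everywhere on $\mathbb R$. By (D), $V\le0$ off the real axis. As $V(0)\ge0$, the function $V$ vanishes identically.

It follows that $u$ has no Riesz mass, so it is a harmonic polynomial of degree at most 2, with $u(0)=0$. It is non-zero and is non-positive on $S_0$, so it is homogeneous of degree 2. The bound $u\le|z|^\lambda$ now forces $\lambda=2$.

*The zeros of $f$.* Define an entire function $G$, of order at most $2/3$, by
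$$G(z^3)=f(z)f(\omega z)f(\omega^2z).$$
For real $x$ we have $G(x^3)=f(x)|f(\omega x)|^2$. Let $|x|\ge1$, $0<\delta<1$ and $y=(1+\delta)x$. The segment from $y$ to $\omega x$ makes the angle $\arctan\{\sqrt3/(3+2\delta)\}\le\pi/6-\delta/C$ with the real axis. So (7) gives
$$\log^+G(x^3)\le C\Lambda(\delta)+f(y)W(y)+|\log f(x)-\log f(y)|.\tag{10}$$

We average (10) over $R\le|x|\le2R$. Fix $\eta>0$. The function $f$ has $O(R^{2+\eta})$ zeros $b$ in $|z|\le8R$. By the Poisson–Jensen formula, $\log|f(z)|-\sum_b\log|z-b|$ has gradient $O(R^{1+\eta})$ in $|z|\le4R$. For each zero,
$$\big|\log|x-b|-\log|y-b|\big|\le\log\Big(1+\frac{2\delta R}{\min(|x-b|,|y-b|)}\Big),$$
and the average of this is $O(\delta\log(2/\delta))$. Consequently
$$\frac1R\int_{R\le|x|\le2R}\log^+G(x^3)\,dx\le C\Lambda(\delta)+C\delta\log(2/\delta)R^{2+\eta}.\tag{11}$$
In case (i) take $\delta=R^{-2/(1+\sigma)}$. The right side is then $O(R^{\rho+2\eta})$, where $\rho=2\sigma/(1+\sigma)$. In case (ii) take $\delta=R^{-3}$, and it is $O(\log R)$.

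By (D), the mean of $\log^+|G|$ over the disc $|w|\le T$ is at most
$$C\int\frac{T}{T^2+t^2}\log^+|G(t)|\,dt .$$
By subharmonicity, four times that mean bounds $\log|G|$ on $|w|\le T/2$. Thus (11) shows that $G$ has order at most $\rho/3$ in case (i), and is a polynomial in case (ii).

The zeros of $f$ are among those of $G(z^3)$. Hadamard's theorem gives $f=e^Q\psi$ with $Q$ real and $\deg Q\le2$, where ψ has order at most ρ, or is a polynomial, in the respective cases. Since $f$ has order 2, we have $\deg Q=2$. The leading coefficient is negative, by (E) and the integrability of $f$.

*The degree in case (ii).* After an affine change of variable, $f(x)=\psi(x)e^{-x^2/2}$, with ψ of degree $D$. Put $\alpha=\tau/2$. By Plancherel's theorem,
$$\int fN_\tau=\iint f(y)\,|f(y+re^{i\alpha})|^2\,|r|^{2a-1}\,dr\,dy .$$
The exponent in the integrand is
$$-\tfrac32\big(y+\tfrac23r\cos\alpha\big)^2-\kappa r^2,\qquad\kappa=\tfrac13(2\cos\tau-1).$$
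Restrict the integral to $|y+\frac23r\cos\alpha|\le1$ and $\kappa^{-1/2}\le r\le2\kappa^{-1/2}$. For τ near $\pi/3$, both $|y|$ and $|y+re^{i\alpha}|$ are comparable with $r$ there. Hence $\int fN_\tau\ge\kappa^{-3D/2-a}/C$. As κ is comparable with $\pi/3-\tau$, Fatou's lemma and (6) give $3D/2\le n$ for almost every $f$. We have proved

THEOREM 1. *Under the assumptions of this section, almost every non-zero $f$ is a gaussian density multiplied by an entire function ψ. In case (i) the order of ψ is at most $2\sigma/(1+\sigma)$. In case (ii) ψ is a polynomial whose degree $D$ satisfies $3D\le2n$.*

## 4. From lines to the whole space

Theorem 1 supplies a factorisation on each line separately. Let $F$ be entire on $\mathbb C^m$ and real on $\mathbb R^m$, with $F(0)\ne0$. Suppose that, for almost every real unit vector $u$,
$$F(tu)=e^{Q_u(t)}\psi_u(t),\qquad\deg Q_u\le2,\tag{12}$$
where $\psi_u$ has order at most $\rho<2$. Expand
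$$H(\xi)=F(\xi)F(\omega\xi)F(\omega^2\xi)=\sum_jH_j(\xi)$$
in homogeneous polynomials. The linear and quadratic terms of $Q_u$ cancel in $H(tu)$, which therefore has order at most ρ.

For $\rho'>\rho$ there is thus a set of directions of positive measure on which $|H_j(u)|\le Cj^{-j/\rho'}$ for all $j\ge1$. The Remez inequality [3] says that a polynomial of degree $j$ is bounded on the real unit ball by $C^j$ times its supremum on any fixed subset of positive measure. A further factor $C^j$ takes us to the complex ball. So $H$ has order at most ρ.

The divisor of $F$ is part of that of $H$, so it too has order at most ρ. By the theorem of Lelong and Stoll [11, Ch. 3], a divisor of finite order is the divisor of an entire function ψ of the same order. Thus $F=e^Q\psi$ with $Q$ entire. Restriction to the lines in (12) shows that $\deg Q\le2$.

If instead the $\psi_u$ are polynomials of degree at most $D$, then $H_j=0$ for $j>3D$. The zero set of $F$ is then a union of components of the algebraic set $H=0$. So ψ can be taken to be a polynomial, and restriction to a generic line gives $\deg\psi\le D$.

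Finally, $e^{Q-\bar Q}=\bar\psi/\psi$, where the bar conjugates coefficients. The imaginary part of $Q$ can therefore be absorbed into ψ. This gives

PROPOSITION A. *In these circumstances $F=e^Q\psi$, where $Q$ is a real polynomial of degree at most 2 and ψ has order at most ρ. If the $\psi_u$ are polynomials of degree at most $D$, then so is ψ.*

## 5. The harmonic expansion of a shape-measure on the sphere

Let μ be a non-random planar generator. Write $h_\ell$ for the component of $\mu_*^3$ in the space of spherical harmonics of degree $\ell$, and $\|h_\ell\|$ for its maximum modulus. We study the condition
$$\|h_\ell\|\le\ell^{-(\beta-o(1))\ell}\qquad(\ell\to\infty),\tag{13}$$
where $0<\beta<\infty$. Put $\rho=2/(1+\beta)$.

Suppose first that $\mu=\psi\gamma$, with γ the standard gaussian law and ψ entire of order at most ρ. Expand $\psi(P_1)\psi(P_2)\psi(P_3)$ in homogeneous polynomials $\Psi_j$ on $\mathbb R^6$. For $\rho<\rho'<2$, Cauchy's estimates and the gaussian moments bound the total variation of $\Psi_j\gamma^3$ by $C^jj^{j/2-j/\rho'}$.

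To find the image of $\Psi_j\gamma^3$ on the sphere we integrate out the centroid, average over rotations of the plane, and integrate out the size. A rotation-invariant polynomial of degree at most $j$ is a polynomial of degree at most $j/2$ in the products $z_b\bar z_c$. So the image has a polynomial density of degree at most $j/2$ in $(X,Y,Z)$, and
$$\|h_\ell\|\le(2\ell+1)\sum_{j\ge2\ell}C^jj^{j/2-j/\rho'}.$$
Letting $\rho'\downarrow\rho$ we obtain (13). If ψ is a polynomial of degree $D$, the same calculation shows that $h_\ell=0$ for $\ell>3D/2$.

Conversely, suppose that (13) holds. Regarding $h_\ell$ as a homogeneous polynomial, we have $|h_\ell(w)|\le C^\ell\|h_\ell\|\,|w|^\ell$ on $\mathbb C^3$. So $h=\sum h_\ell$ is entire, and it is the density of $\mu_*^3$. By Section 2, μ has a density $f$, and (2) and (4) hold. We examine $p(s,\phi)$ near the origin, then along $\phi=0$, and then along $s=0$.

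Since $p$ is analytic at the origin, (A) applies in each variable. It shows that, for some $c>0$ and μ-almost every $y$,
$$\sum_n\int|\hat g_y(t,n)|^2e^{c(|t|+|n|)}\,dt<\infty .$$
For such $y$, the function $g_y$ is holomorphic for $|\operatorname{Im}s|,|\operatorname{Im}\phi|<c/2$. Thus $f$ has a real-analytic version away from $y$, whose Taylor series at $x$ converges in a complex ball of radius $c'|x-y|$, where $c'>0$ depends only on $c$. Using two such points, we see that $f$ is analytic on $\mathbb R^2$. So μ has full support, $y$ can be taken arbitrarily far away, and $f$ is entire on $\mathbb C^2$.

Next, $2\cosh s-1$ has no zeros in $|s|<\pi/3$, and has a simple zero at $i\pi/3$. By (1) and (2), $p(s,0)$ is holomorphic in that disc, and
$$|p(i\pi/3-i\delta,0)|\le\sum_\ell\|h_\ell\|(C/\delta)^{\ell+2}.\tag{14}$$
This is $O(\exp\delta^{-\sigma})$ for every $\sigma>1/\beta$. Theorem 1, with $a=2$, shows that on almost every line $f$ is a gaussian density times a function of order at most ρ.

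Choose the origin so that $f(0)>0$ and almost every line through it has this property. Proposition A gives $f=e^Q\psi$, with ψ of order at most ρ. Write the quadratic part of $Q$ as $-\frac12A[x]$. Then $A[u]>0$ for almost every direction $u$.

If $h_\ell=0$ for $\ell>n$, then (14) is $O(\delta^{-n-2})$. In that case ψ is a polynomial whose degree $D$ satisfies $3D\le2n$.

It remains to prove isotropy. By (1) and (2), the periodic function $p(0,\phi)$ is holomorphic where $\cosh(\operatorname{Im}\phi)<2$. Its Fourier coefficients therefore satisfy $\sum p_ne^{n\tau}<\infty$ whenever $\cosh\tau<2$. Put $b=\cosh\frac12\tau$ and $d=\sinh\frac12\tau$, and let $J$ be the quarter-turn of $\mathbb R^2$. By (4) and Parseval's formula, this convergence means that
$$\iint f(y)\,|f(y+bv-idJv)|^2\,|v|^2\,dv\,dy<\infty.\tag{15}$$

Apart from the factor $|v|^2$, the integrand is $e^{-B(y,v)}$ times an entire function of $(y,v)$ which has order less than 2 and does not vanish at the origin. Here
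$$B(y,v)=\tfrac12A[y]+A[y+bv]-d^2A[Jv].$$
If $B$ were negative anywhere, (E) would make (15) diverge along an open set of rays. So $B\ge0$. Taking $y=-\frac23bv$, we get $b^2A[v]\ge3d^2A[Jv]$.

As $\cosh\tau\uparrow2$ we have $b^2\to\frac32$ and $d^2\to\frac12$. Hence $A[v]\ge A[Jv]$ for every $v$, and $A$ is a positive multiple of the euclidean form. We have now proved our main result.

THEOREM 2. *Let μ be an atomless law in the plane, and let $h_\ell$ be the spherical harmonic components of $\mu_*^3$.*

(a) *For $0<\beta<\infty$, the bound $\|h_\ell\|\le\ell^{-(\beta-o(1))\ell}$ holds if and only if μ is an isotropic gaussian law multiplied by an entire function on $\mathbb C^2$ of order at most $2/(1+\beta)$.*

(b) *Only finitely many $h_\ell$ are non-zero if and only if μ is an isotropic gaussian law multiplied by a polynomial. If that polynomial has degree $D$, the last non-zero harmonic has degree exactly $3D/2$.*

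The class $\beta=1$ contains the law of every bounded random point observed with an independent isotropic gaussian error. Part (b) lists all polynomial shape-densities. Since a non-negative polynomial has even degree, it shows for example that *the degree of a polynomial shape-density is a multiple of three*.

## 6. Rotations of the shape-space, and mixtures of generators

We now let $m\ge1$ be arbitrary and allow μ to be random. By de Finetti's theorem this covers every infinite exchangeable sequence of almost surely distinct points.

The rotations $R_\theta\in SO(2)$ act on $\Sigma_m^3$ from the right. On the sphere $\Sigma_2^3$ they change the longitude by $2\theta$. We say that a measure Θ on $\Sigma_m^3$ has *bandwidth at most $N$* if
$$\int_0^{2\pi}e^{-in\theta}(R_\theta)_*\Theta\,d\theta=0\qquad(|n|>N).$$
A generator is a *Hermite law of degree $D$* if it equals $\psi\gamma$, where γ is a gaussian law, possibly carried by a proper affine subspace, and ψ is a polynomial of degree $D$ on the support of γ.

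For a Hermite law, $(z_1,z_2)$ has a polynomial density of degree at most $3D$ relative to a gaussian law which is invariant under every $R_\theta$. So the bandwidth is at most $3D$. This bound passes to mixtures.

Conversely, suppose that the mixed shape-measure has bandwidth at most $N$. Let $u$ be an independent uniform unit vector (take $u=1$ if $m=1$), and let $\mu_u$ be the image of μ under $x\mapsto u\cdot x$. Since $u\cdot(P_1-P_2)\ne0$ almost surely, $\mu_u$ is a random generator on the line.

The conditional law of the polar angle of $(u\cdot z_1,u\cdot z_2)$, given the triangle, depends only on its shape, and this dependence commutes with $R_\theta$. So the angle has a density which is a trigonometric polynomial of degree at most $N$. By (1) and (3), case (ii) of Theorem 1 applies, with $a=1$ and $n=\lfloor N/2\rfloor$. Almost surely, then, $\mu_u$ is a Hermite law of degree at most $N/3$ for almost every $u$.

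Fix such a μ. Since $m$ independent projections have gaussian tails, the transform $F(\xi)=\int e^{\xi\cdot x}\mu(dx)$ is entire. Proposition A gives
$$F(\xi)=\psi(\xi)\exp(b\cdot\xi+\tfrac12\xi'S\xi),\qquad\deg\psi\le N/3 .$$
The matrix $S$ is non-negative definite, because $u'Su>0$ for almost every $u$. Thus $\mu=\psi(-\partial)\gamma$, where γ is gaussian with mean $b$ and covariance $S$. In particular μ is carried by the support of γ, so ψ is constant along the kernel of $S$. Hence $\psi(-\partial)\gamma$ is γ times a polynomial of the same degree as ψ, and we have

THEOREM 3. *For any $m\ge1$ and any random atomless generator μ, the mixed triangle shape-measure has bandwidth at most $N$ if and only if μ is almost surely a Hermite law of degree at most $N/3$.*

Thus the harmonics due to different generators cannot cancel so as to lower the bandwidth. The case $N=0$ yields a converse to the invariance properties of gaussian shape-measures found in [9].

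THEOREM 4. *Let $m\ge1$ and $k\ge3$, and let μ be a random atomless generator. The mixed shape-measure on $\Sigma_m^k$ is invariant under an infinite subgroup of $O(k-1)$ if and only if μ is almost surely gaussian, possibly degenerate. It equals the isotropic gaussian shape-measure if and only if μ is almost surely isotropic gaussian.*

Sufficiency is clear, since under a gaussian generator the $z_j$ are IID centred gaussian vectors. For necessity, note that the stabiliser of the shape-measure is closed and contains the relabellings. Its Lie algebra is therefore a submodule, for the symmetric group, of $\mathfrak{so}(k-1)$. This module is the exterior square of the standard representation, which is irreducible. So an infinite stabiliser contains $SO(k-1)$. The shape-measure of the first three points then has bandwidth zero, and Theorem 3 applies.

For the last assertion, let the gaussian generator have covariance eigenvalues $\lambda_j$. The mean squared cosine of the angle between $z_1$ and $z_2$ is $\sum a_j^2$, where
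$$a_j=\int_0^\infty\frac{\lambda_j}{1+2t\lambda_j}\prod_i(1+2t\lambda_i)^{-1/2}\,dt$$
are the eigenvalues of the mean of $z_1z_1'/|z_1|^2$. These sum to 1, so $\sum a_j^2\ge1/m$, with equality only when all the $\lambda_j$ are equal. A mixture attains the isotropic value $1/m$ only if almost every component does.

## 7. Applications

7.1. *Zonal shape-measures.* Call a measure on the sphere *zonal* if it is invariant under rotations about $OZ$. Kendall [9, §8.2] showed that a gaussian generator with axis ratio $q$ gives a zonal measure, with $Z$ distributed as
$$\tfrac12F\,[1+(F^2-1)Z^2]^{-3/2}\,dZ,\qquad F=\tfrac12(q+q^{-1})\ge1.\tag{16}$$
A gaussian law on a line gives the uniform measure on the equator. Theorem 4 now yields

THEOREM 5. *The only zonal measures on $\Sigma_2^3$ which arise from a single atomless generator are the laws (16) and the uniform law on the equator. Each determines its generator up to similarity.*

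In particular the bipolar laws with $F<1$, also discussed in [9], have no generator. The case $F=1$ reduces Small's nine points to the least possible number, three.

7.2. *The density along the collinear arc.* It was observed in [9, §6] that gaussian shape-densities are constant along the equator. This property alone characterises them, and a short arc suffices. For a probability density $f$ on $\mathbb R^m$, put
$$c(t)=(t^2-t+1)^m\iint f(x)f(y)\,f(y+t(x-y))\,|x-y|^m\,dx\,dy .$$
When $m=2$ and the shape-density is continuous, (2) and (4) show that $\frac43\pi c(t)$ is its value at the collinear shape $\zeta=t$.

THEOREM 6. *The function $c$ is finite and constant on a neighbourhood of $t=1$ if and only if the density $f$ is gaussian.*

Indeed, polar coordinates for $x-y$ show that $c(e^s)(2\cosh s-1)^{-m}$ has the form (5), with $a=m$ and with $\mathbf E$ integrating over lines. A gaussian restriction contributes a constant multiple of $(2\cosh s-1)^{-m}$, and this proves sufficiency.

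Conversely, Theorem 1 with $n=0$ shows that on almost every line $f$ is zero or a multiple of a gaussian density. Choose as axes $m$ independent directions in each of which almost every line has this property. The set $\{f>0\}$ is invariant, up to null sets, under translation along each axis, so it has full measure.

Then $\log f$ is almost everywhere quadratic in each coordinate separately. By Lagrange interpolation and Fubini's theorem it agrees almost everywhere with a polynomial. That polynomial is quadratic on almost every line, so it is quadratic, and $f$ is gaussian.

7.3. *Hermite laws with the same shape-measure.* Let γ be the standard planar gaussian law and let $D$ be even. The generators $\psi\gamma$ with $\deg\psi\le D$ form a convex set of dimension $\frac12D^2+O(D)$. Their shape-densities are polynomials of degree at most $3D/2$, invariant under the six rotations of the sphere given by relabelling.

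Each non-trivial such rotation has bounded trace on the harmonics of degree $\ell$. So the invariant polynomials form a space of dimension
$$\tfrac16\sum_{\ell\le3D/2}(2\ell+O(1))=\tfrac38D^2+O(D).$$
The map from ψ to the shape-density is polynomial, so it has locally constant rank almost everywhere. Two generators in our family are similar only if they differ by a rotation or reflection. Therefore *almost every such generator belongs to a family of dimension at least $\frac18D^2-O(D)$, modulo similarity, having a single triangle shape-measure.* By Theorem 2, every generator with that shape-measure is similar to one of the form $\psi\gamma$ with $\deg\psi\le D$.

7.4. *Convex polytopes.* We turn to Kendall's questions (2) and (3). The device of cutting corners from a regular figure is due to Mallows & Clark [14]. The use of sequences which change sign under a half-turn is familiar from the study of triple correlations on cyclic groups of even order.

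Let $A=\{0,3,4,5,7,8\}\subset\mathbb Z_{12}$, and put $\varepsilon_i=1$ on $A$ and $\varepsilon_i=-1$ elsewhere. Then $\varepsilon_{i+6}=-\varepsilon_i$. The runs of equal signs have lengths $1,2,3,1,2,3$, so $A$ has no mirror symmetry.

Let $m=2d$ or $2d+1$, with $d\ge1$. Inscribe a regular 12-gon in the unit circle of each of $d$ orthogonal coordinate planes. Let $T$ be the convex hull of these polygons, together with $\pm e_m$ if $m$ is odd. In the $j$-th plane remove the cap $T\cap\{x\cdot v>1-\delta_j\}$ at each vertex $v$ with index in $A$. If $m$ is odd, remove a cap at $e_m$ as well. Call the resulting polytope $K$.

We take the depths so small that the caps are disjoint and the new facets have smaller diameters than all the old ones. We also arrange that new facets belonging to different planes, or to $e_m$, have different diameters. A symmetry of $K$ then preserves $T$, fixes $e_m$ when $m$ is odd, and preserves each copy of $A$. It acts as a rotation on each plane, so it is proper. Hence $K$ is not properly similar to its mirror image $K'$.

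Write $1_K=1_T-\sum_jf_j$, where $f_1,\dots,f_d$ indicate the caps belonging to the several planes, and $f_0$ indicates the cap at $e_m$ if there is one. Expand the tensor power $1_K^{\otimes k}$, with $k\le4d-1$ for even $m$ and $k\le4d$ for odd $m$. In each term, either some $f_j$ with $j\ge1$ occurs at most three times, or $m$ is odd and $f_0$ is absent.

In the second case the term is invariant under reflection in $e_m^\perp$. In the first case write
$$f_j=e+o,\qquad e=\tfrac12\sum_i\chi_i,\qquad o=\tfrac12\sum_i\varepsilon_i\chi_i,$$
where the $\chi_i$ indicate all twelve caps of depth $\delta_j$. Average over the twelve rotations of the $j$-th plane, which fix every factor except $o$. Products with one or three factors $o$ disappear, because the half-turn changes the sign of $o$. Products with two such factors involve only the autocorrelation of ε, which is even. So the average is invariant under a reflection of that plane.

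Any two reflections of $\mathbb R^m$ differ by a rotation. The $SO(m)$-average of each term is therefore invariant under $O(m)$. Thus $1_K^{\otimes k}$ and $1_{K'}^{\otimes k}$ have the same $SO(m)$-average, and induce the same shape-measure.

In the plane mirror images can be avoided. On $\mathbb Z_7$ let $\tau_l=1$ for $l\in\{1,2,4\}$, and $\tau_l=-1$ otherwise. On $\mathbb Z_{84}=\mathbb Z_{12}\times\mathbb Z_7$ the sequences $\varepsilon_i\tau_l$ and $\varepsilon_i\tau_{-l}$ both change sign under the half-turn, and they have the same autocorrelation. By the preceding calculation, cutting the corresponding corners from a regular 84-gon gives two polygons with the same triangle shape-measure.

A similarity between these polygons would be a symmetry of the 84-gon. A reflection would require $\varepsilon_{s-i}=\pm\varepsilon_i$, which is impossible because $-\varepsilon$ is a shift of ε. A rotation would require $\tau_{l+t}=\pm\tau_{-l}$. The minus sign is excluded by $\sum\tau_l\ne0$, and the plus sign by the cyclic order of the gaps $1,2,4$. So we have

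THEOREM 7. *For each $m\ge2$ there are convex polytopes $K,K'$ in $\mathbb R^m$, mirror images but not properly similar, whose uniform laws have the same $k$-th shape-measure for $k\le2m-1$ when $m$ is even, and for $k\le2m-2$ when $m$ is odd. This includes $k=m+1$. There are also two convex polygons with the same triangle shape-measure which are not similar even when reflections are allowed.*
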